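\documentclass[runningheads,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\Sfive}{{\sf S5}}
\newcommand{\Lg}{{\sf L}}
\newcommand{\prp}[1]{{\sf #1}}
\newcommand{\Cl}{\mathbf{C}}
\newcommand{\Om}{\mathbf{O}}
\newcommand{\Ig}{\mathbf{I}}
\newcommand{\Tr}{\mathbf{T}}
\newcommand{\Zz}{\mathbb{Z}}
\newcommand{\nx}{\mathord{\bigcirc}}
\renewcommand{\phi}{\varphi}

\begin{document}
\title{Interpolation for Interacting Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study which axioms can be added to $\Sfive_n$, for $n\ge2$ agents, without losing interpolation. We show that a consistent normal extension closed under permutations of agents has interpolation in the common atoms and agents, for both local and global consequence, exactly when it is $\Sfive_n$ itself or the logic of a group generated by involutions with the intersection property. Even without closure under permutations, $\Sfive_n$ is the only extension with both properties in which each single agent obeys exactly $\Sfive$. We also classify the extensions with ordinary Craig interpolation that are closed under arbitrary substitutions of agents. There are countably many for two agents and continuum many for three or more. Kripke completeness is not assumed. Along the way, we prove that no proper extension valid in all frames with at most three worlds has deductive interpolation.

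\keywords{epistemic logic \and interpolation \and amalgamation \and interaction axioms}
\end{abstract}

\section{Introduction}

Epistemic logic is often used with assumptions on how the agents are related. One agent may know whatever another knows, knowledge operators may commute, or the global states may form a hypercube~\cite{FHMV,LMR}. Such assumptions add interaction axioms to $\Sfive_n$, and new axioms put interpolation at risk. For one agent the risk is understood exactly. Maksimova showed that a consistent normal extension of $\Sfive$ has Craig interpolation iff its maximal cluster size is $1$, $2$, or unbounded~\cite{GM}, and her classification above ${\sf S4}$ has recently been completed~\cite{SV}.

For several agents the literature offers sufficient conditions and counterexamples. Craig interpolation transfers to fusions of complete logics~\cite{KW} and holds for canonical logics of universal Horn classes~\cite{Marx}, but fails for products and related logics~\cite{Comer,MA}. One can also count the agents as part of the common language. This stronger property goes back to van Benthem~\cite{vB}. Marx~\cite{Marx} and Lyon~\cite{Lyon} established it for large classes of logics without interaction and gave interaction axioms that destroy it, and Murai, Liu, and Sano~\cite{MLS} proved it for distributed knowledge. Our starting point is the work of B\'{\i}lkov\'a, Fussner, and Kuznets~\cite{BFK}, who proved its Lyndon form for $\Sfive_n$ and observed that the usual passage from local to global consequence loses control of the agents.

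This paper is concerned with converse results, for $n\ge2$. We show that $\Sfive_n$ has agent interpolation for both consequence relations, and that this singles it out among the normal extensions in which every agent by itself obeys exactly $\Sfive$ (Theorem~\ref{th:char}). Interaction does become possible when no agent ever considers more than two worlds possible. The agents then generate a group, and agent interpolation corresponds to the intersection property from the theory of abstract polytopes (Theorem~\ref{th:groups}). Together, these results classify the logics with both forms of agent interpolation among those closed under permuting the agents (Theorem~\ref{th:sym}). Among the logics also closed under identifying agents, we classify those with ordinary Craig interpolation (Theorem~\ref{th:schem}).

The difficulty is that interpolation provides amalgams without saying what they look like, and the logics may be Kripke incomplete. Our main device is to amalgamate many copies of one structure so that each step moves at most one copy out of a prescribed region, which we call a \emph{trap}. Valuations defined by the majority or the parity of the copies then behave predictably in every such amalgam.

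\section{Preliminaries}

Formulas are built from countably many atoms, $\top$, and $\bot$ by Boolean connectives and modalities $\Box_a,\Diamond_a$, where $a$ ranges over a set $A$ of $n$ agents. We assume $n\ge2$, except when treating one-agent fragments. For $\varnothing\ne B\subseteq A$, a \emph{$B$-formula} uses only agents from $B$. We put $\Box_B\phi:=\bigwedge_{a\in B}\Box_a\phi$, with dual $\Diamond_B$. A \emph{logic} $\Lg$ is a consistent normal extension of $\Sfive_n$. Its \emph{fragment} $\Lg_B$ consists of its $B$-formulas and is a logic for the agents in~$B$. Global consequence $\Gamma\vdash_\Lg\psi$ holds iff $\Box_A^m\gamma\to\psi\in\Lg$ for some $m$ and some finite conjunction $\gamma$ of members of $\Gamma$.

\begin{definition}[Interpolation properties]
$\Lg$ has the \emph{Craig interpolation property} (\prp{CIP}) if, whenever $\phi\to\psi\in\Lg$, there is a $\delta$ in the atoms common to $\phi$ and $\psi$ with $\phi\to\delta\in\Lg$ and $\delta\to\psi\in\Lg$. The \emph{deductive interpolation property} (\prp{DIP}) is the same condition with $\vdash_\Lg$ in place of provable implication. The \emph{agent} versions \prp{ACIP} and \prp{ADIP} also require every agent of $\delta$ to occur in both $\phi$ and $\psi$.
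\end{definition}

A \emph{frame} is a nonempty set with equivalence relations $R_a$. Their classes $R_a(x)$ are the \emph{$a$-clusters}. Clusters of different agents count as different even if they coincide as sets. We write $\Diamond_aU$ and $\Box_aU$ for the unions of the $a$-clusters that meet $U$ and that lie in $U$, respectively, and $\neg U$ for the complement of $U$. The set $U$ is \emph{$a$-invariant} if $U=\Diamond_aU$. It \emph{splits} a cluster if the cluster meets both $U$ and $\neg U$, and it is \emph{splitting} if it splits every cluster. A \emph{morphism} is a map with $f(R_a(x))=R_a(f(x))$ for all $a$ and $x$. Products of frames have coordinatewise relations.

\begin{definition}[Spaces]
A \emph{space} is a frame with a compact, metrizable, zero-dimensional topology in which each $R_a$ is closed and each $\Diamond_a$ preserves clopen sets. Valuations on spaces take clopen values. An \emph{$\Lg$-space} is a space validating $\Lg$. A \emph{cover} is a continuous surjective morphism.
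\end{definition}

Spaces are the descriptive frames with countably many admissible sets, so they include the finite frames. We use their duality theory freely~\cite{BRV}. In particular, $\Gamma\vdash_\Lg\psi$ iff $\psi$ is true throughout every model on an $\Lg$-space throughout which $\Gamma$ is true. This is witnessed by the \emph{canonical space of $\Gamma$}, whose worlds are the maximal $\Lg$-consistent sets containing all $\vdash_\Lg$-consequences of $\Gamma$. Hence:
\begin{equation}\label{eq:comp}
\parbox{0.85\textwidth}{if $\Box_A^m\gamma$ is $\Lg$-consistent for every $m$, then $\gamma$ is true throughout some model on an $\Lg$-space.}
\end{equation}
Closed generated subframes of $\Lg$-spaces and their images under covers are $\Lg$-spaces. A closed $a$-invariant set can be separated from any world outside it by a clopen $a$-invariant set. When we \emph{pass to a cover} $Z\to X$, the space $Z$ is always an $\Lg$-space, and we keep the names of clopen sets and maps on $X$ for their pullbacks. This preserves all Boolean and modal equations and inequations between the sets.

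\begin{proposition}[Amalgamation]\label{pr:am}
Let $f_i\colon X_i\to H$, $i=1,2$, be covers between $\Lg$-spaces. If $\Lg$ has the \prp{DIP}, there are an $\Lg$-space $Z$ and covers $g_i\colon Z\to X_i$ with $f_1g_1=f_2g_2$. If $\Lg$ has the \prp{CIP}, then it has the \prp{DIP}, and for any $x_1,x_2$ with $f_1(x_1)=f_2(x_2)$ we can also require a $z\in Z$ with $g_i(z)=x_i$.
\end{proposition}
\begin{proof}
This is the dual of Maksimova's theorem that the \prp{DIP} and the \prp{CIP} are equivalent to amalgamation and superamalgamation of $\Lg$-algebras; see~\cite{GM}, and \cite{Kracht} for several modalities. In a superamalgam, clopen sets $U_i\subseteq X_i$ have disjoint preimages only if $f_1(U_1)$ and $f_2(U_2)$ are disjoint. So any neighborhoods of $x_1$ and $x_2$ have intersecting preimages, and compactness yields $z$.\qed
\end{proof}

We need a few particular frames. For a finite set $\Sigma$, the frame $\Cl_\Sigma$ has worlds $\Sigma$ and only total relations; $\Cl_k$ is the case $\Sigma=\{0,\dots,k-1\}$. A cover onto $\Cl_\Sigma$ is thus a continuous coloring in which every cluster contains every color. The frames $\Om_a$ and $\Ig_a$ have two worlds. In $\Om_a$, the relation $R_a$ is the identity and the others are total. In $\Ig_a$, it is total and the others are the identity.

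The \emph{tree} $\Tr_k$ is the free product of $n$ copies of $\Zz_k$, with the left cosets of the $a$th factor as $a$-clusters. Its root $o$ is the identity element, and $\kappa\colon\Tr_k\to\Zz_k$ is the homomorphism that is the identity on each factor. The subframe $\Tr_{k,d}$ consists of the worlds at most $d$ steps from $o$; those fewer than $d$ steps away are \emph{inner}. Unraveling a finite model shows that every $\Sfive_n$-consistent formula is true at $o$ in a model on $\Tr_{k,d}$, for some $k\ge3$ and some $d\ge1$ bounding its modal depth.

\section{Forced Amalgams}

We begin with a situation in which the amalgam is essentially determined. For covers $f_i\colon X_i\to H$ of finite frames, the \emph{fiber product} is the subframe $\{(x_1,x_2)\mid f_1(x_1)=f_2(x_2)\}$ of $X_1\times X_2$.

\begin{lemma}[Forced products]\label{lem:forced}
Let $\Lg$ have the \prp{DIP} and let $f_i\colon X_i\to H$ be covers of finite $\Lg$-spaces. Suppose that for all $h\in H$ and $a\in A$ there is an $i$ such that no $a$-cluster contains two worlds of $f_i^{-1}(h)$. Then some connected component of the fiber product is an $\Lg$-space.
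\end{lemma}
\begin{proof}
Take $Z,g_1,g_2$ from Proposition~\ref{pr:am}. It suffices to show that $(g_1,g_2)$ is a morphism into the fiber product, as its image is then a generated subframe validating $\Lg$. Let $(x_1,x_2)$ lie over $h$ and be $R_a$-related to $(g_1z,g_2z)$. Say $i=1$ works for $h$ and $a$. Choose $z'\in R_a(z)$ with $g_2z'=x_2$. Then $g_1z'$ lies over $h$ in the $a$-cluster of $x_1$, so it equals $x_1$.\qed
\end{proof}

\begin{lemma}[Clusters]\label{lem:cl}
If $\Lg$ has the \prp{DIP} and $\Cl_3$ is an $\Lg$-space, then so is every~$\Cl_k$. This also holds for $n=1$.
\end{lemma}
\begin{proof}
Map $\Cl_3$ onto $\Cl_2$ with fibers of sizes $1,2$, and $\Cl_k$ with fibers of sizes $k-1,1$. Lemma~\ref{lem:forced} applies, and the fiber product is $\Cl_{k+1}$.\qed
\end{proof}

An agent $a$ is \emph{binary} in $\Lg$ if $\Lg$ contains
\[
\Diamond_ap\wedge\Diamond_aq\wedge\Diamond_ar\to\Diamond_a\bigl((p\wedge q)\vee(p\wedge r)\vee(q\wedge r)\bigr),
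\]
i.e., if all $a$-clusters of $\Lg$-spaces have at most two worlds. Any larger cluster covers the one-agent frame $\Cl_3$. So we recover a part of Maksimova's theorem:
\begin{equation}\label{eq:one}
\text{if $a$ is not binary and $\Lg_{\{a\}}$ has the \prp{CIP}, then $\Lg_{\{a\}}=\Sfive$.}
\end{equation}

\begin{theorem}[Three worlds]\label{th:three}
If $\Lg$ has the \prp{DIP} and is valid in $\Cl_3$ and in all $\Om_a$ and $\Ig_a$, then $\Lg=\Sfive_n$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:forced} with $H=\Cl_1$ shows that $\Om_a\times\Ig_a$ is an $\Lg$-space. Write its worlds as pairs $(i,j)\in\Zz_2^2$, so that its $a$-clusters are the level sets of $i+j$ and its other clusters are those of $j$. Then $(i,j)\mapsto i$ is a cover onto $\Cl_2$ that is bijective on each cluster.

The \emph{incidence graph} of a frame has the worlds and clusters as vertices, and an edge $(x,a)$ between each $x$ and its $a$-cluster. Fix $k\ge3$. Call a finite $\Lg$-space \emph{regular} if it has a cover onto $\Cl_k$ that is bijective on each cluster. By Lemma~\ref{lem:cl}, $\Cl_k$ is regular. Given a regular $X$, we find a regular $Y$ whose incidence graph has larger girth, by the familiar use of double covers.

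For each splitting set $S\subseteq X$ and each agent $a$ in turn, apply Lemma~\ref{lem:forced} to $\Om_a\times\Ig_a\to\Cl_2$ and to the characteristic function $\chi_S$, pulled back to the space constructed so far. We obtain a finite $\Lg$-space $Y$ and a morphism $f\colon Y\to X$ that is bijective on clusters. For all $S$ and $a$ there is a $j\colon Y\to\Zz_2$ such that $j+\chi_Sf$ is constant on $a$-clusters and $j$ is constant on all other clusters.

Summing the changes of $j$ around a cycle in the incidence graph of $Y$ shows that the cycle has an even number of edges $(y,a)$ with $f(y)\in S$. Given $x\in X$, let $S$ be a color class not containing $x$. Both $S$ and $S\cup\{x\}$ are splitting, since $k\ge3$. Hence the image of the cycle uses each edge $(x,a)$ an even number of times. This image is a closed walk without backtracking that is not a cycle, so it is longer than the girth for $X$.

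Thus there are regular spaces of arbitrarily large girth. For large girth, the worlds within $d$ steps of any given world form a copy of $\Tr_{k,d}$. So every $\Sfive_n$-consistent formula is $\Lg$-consistent.\qed
\end{proof}

\section{Traps}

We now turn to amalgams of arbitrary spaces. In the next lemma, the color $*$ marks the worlds to be avoided.

\begin{lemma}[Powers]\label{lem:pow}
Let $\Lg$ have the \prp{CIP} and be valid in $\Cl_3$. Let $X$ be an $\Lg$-space, $c\colon X\to\Cl_{\Sigma\cup\{*\}}$ a cover, where $*\notin\Sigma$, and $x$ a world with $c(x)\in\Sigma$. For every $m$ there are an $\Lg$-space $Z$, covers $g_1,\dots,g_m\colon Z\to X$, a cover $(\iota,\lambda)\colon Z\to\Cl_{\{0,\dots,m\}\times\Sigma}$, and a world $z_0$ such that, for all $j$ and $z$,
\[
g_j(z_0)=x,\qquad
c(g_jz)=\begin{cases}*&\text{if }\iota(z)=j,\\ \lambda(z)&\text{otherwise.}\end{cases}
\]
\end{lemma}
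\begin{proof}
Start with $Z=\Cl_{\{0,\dots,m\}\times\Sigma}$, an $\Lg$-space by Lemma~\ref{lem:cl}, and $z_0=(0,c(x))$. For $j=1,\dots,m$, the displayed case distinction defines a cover of $\Cl_{\Sigma\cup\{*\}}$ by the current $Z$ that sends $z_0$ to $c(x)$. Amalgamate it with $c$ at $z_0$ and $x$.\qed
\end{proof}

\begin{definition}[Trap]\label{def:trap}
A \emph{$(k,d)$-trap} in a space is a family of nonempty clopen sets $N_t$, $t\in\Tr_{k,d}$, such that the following hold for all $a$, where $E$ is the union of all $\Diamond_bN_t$ with $b\in A$ and $t$ inner.
\begin{enumerate}
\item[(a)] $\Diamond_aN_t=\Diamond_aN_{t'}$ if $tR_at'$, and $\Diamond_aN_t\cap N_{t'}=\varnothing$ otherwise.
\item[(b)] No $a$-cluster lies in $\bigcup_{b\ne a}\bigcup_t\Diamond_bN_t$.
\item[(c)] $\neg E$ has a continuous coloring with $k+1$ colors, all of which occur in every cluster that meets no $N_t$ with $t$ inner.
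\end{enumerate}
\end{definition}

\begin{lemma}[Majority]\label{lem:maj}
If $\Lg$ has the \prp{CIP} and for all $k\ge3$ and $d\ge1$ some $\Lg$-space contains a $(k,d)$-trap, then $\Lg=\Sfive_n$.
\end{lemma}
\begin{proof}
Fix a model on $\Tr_{k,d}$ and a $(k,d)$-trap in an $\Lg$-space $X$. By (a), the $N_t$ are disjoint subsets of $E$. Define $c\colon X\to\Zz_k\cup\{*\}$ to be $\kappa(t)$ on $N_t$, to be $*$ on the rest of $E$, and as in (c) outside $E$. An $a$-cluster that meets $N_t$ for an inner $t$ contains all colors from $\Zz_k$ by (a), and $*$ by (b). So $c$ is a cover. In particular, $\Lg$ is valid in $\Cl_3$. Since $\kappa$ is injective on clusters, (a) also gives
\begin{equation}\label{eq:trap}
\Diamond_aN_t\cap c^{-1}(\kappa(t'))\subseteq N_{t'}\qquad\text{for inner $t$ and $tR_at'$.}
\end{equation}

Apply Lemma~\ref{lem:pow} with $x\in N_o$ and $m=2d+1$. For $i\le d$, write $z\sim_it$ if $t$ is within $i$ steps of $o$ and $g_jz\in N_t$ for at least $m-i$ indices $j$. Then $z_0\sim_0o$. Suppose that $z\sim_it$ with $i<d$, and that $zR_az'$, $tR_at'$, and $\lambda(z')=\kappa(t')$. By~\eqref{eq:trap}, $g_jz\in N_t$ implies $g_jz'\in N_{t'}$ unless $j=\iota(z')$. Hence $z'\sim_{i+1}t'$. Every $z'\in R_a(z)$ has such a $t'$, and every $t'\in R_a(t)$ has such a $z'$.

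Make an atom true at $z$ iff, for some $t$ at which it is true, more than half of the $g_jz$ lie in $N_t$. This valuation is clopen. By induction on formulas, $z\sim_it$ implies that $z$ and $t$ agree on formulas of modal depth at most $d-i$. So every $\Sfive_n$-consistent formula is $\Lg$-consistent.\qed
\end{proof}

In Kripke frames, traps are easy to find.

\begin{theorem}[Infinite frames]\label{th:inf}
Let $\Lg$ have the \prp{CIP} and be valid in some Kripke frame in which no cluster is contained in a finite union of clusters of other agents. Then $\Lg=\Sfive_n$.
\end{theorem}
\begin{proof}
Choose worlds $x_t$, $t\in\Tr_{k,d}$, in order of distance from the root. If $t'$ is reached from its parent $t$ by $a$, take $x_{t'}\in R_a(x_t)$ outside the $b$-clusters, $b\ne a$, of all earlier worlds. Then $x_tR_ax_{t'}$ iff $tR_at'$, and the sets $N_t=\{x_t\}$ satisfy (a) and~(b).

Each cluster mentioned in (c) has infinitely many worlds outside $E$; select $n(k+1)$ of them. As a world lies in only $n$ clusters, any $r$ clusters select at least $r(k+1)$ worlds. By the marriage theorem for arbitrary families of finite sets~\cite{Hall}, each cluster can be given $k+1$ worlds of its own. Coloring these yields (c). Now apply Lemma~\ref{lem:maj} to the dual spaces of the algebras generated by the $N_t$ and the color classes.\qed
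\end{proof}

\begin{example}
The frame $\omega^n$ qualifies both when $R_a$ means agreement outside coordinate $a$, as for products of $\Sfive$, and when it means agreement in coordinate $a$, as for hypercubes. Hence the \prp{CIP} is destroyed by any set of axioms valid in one of these frames and not contained in $\Sfive_n$. For the logics between the commutativity axioms and the product, the failure is classical~\cite{Comer,MA}.
\end{example}

For two agents, a single region suffices, with parity replacing majority.

\begin{lemma}[Parity]\label{lem:par}
Let $A=\{a,b\}$ and let $\Lg$ have the \prp{CIP}. Let $X$ be an $\Lg$-space, $s\colon X\to\Cl_3$ a cover, and $N\subseteq s^{-1}(0)$ a nonempty clopen set. Suppose that no $b$-cluster lies in $\Diamond_aN$ and that every $a$-cluster lying in $\Diamond_bN$ meets $N$. Then $\Om_a$ is an $\Lg$-space.
\end{lemma}
\begin{proof}
Put $E=\Diamond_aN\cup\Diamond_bN$. We first find, in a cover, a clopen splitting set $S$ with $S\cap E=N$. Call a cluster \emph{outer} if it misses $N$. By assumption, every outer cluster meets $\neg E$. Call it \emph{poor} if all its worlds in $\neg E$ have color $1$. Let $F$ be the clopen set of worlds of $E$ that lie in a poor cluster, and put
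\[
T=N\cup\bigl(s^{-1}(1)\setminus F\bigr).
\]
One of the two clusters through a world of $F$ is poor and the other meets $N$. So an outer cluster that is not poor misses $F$ and therefore meets $T$. Poor clusters meet $T$ outside $E$, and all remaining clusters meet $N$. Since $T$ misses color $2$, it is splitting.

Amalgamating with $\Cl_3$ over $\Cl_2$, pass to a cover in which $T$ is the disjoint union of clopen splitting sets $T'$ and $T''$. Put $S=N\cup(\neg E\setminus T')$. A poor cluster meets $T$ only outside $E$, so its worlds in $T''$ belong to $S$. Any other outer cluster has a world in $\neg E\setminus T\subseteq S$. Thus $S$ meets every cluster. So does $\neg S$: outer clusters meet $T'$, and the other clusters have a world of color $2$ in $E\setminus N$.

Apply Lemma~\ref{lem:pow} with $\Sigma=\{0\}$, $c^{-1}(0)=S$, and $x\in N$. For $e\in A$, let $h_e(z)$ be the number of $j$ with $g_jz\in\Diamond_eN$. It is constant on $e$-clusters. If $j\ne\iota(z)$, then $g_jz\in S$, so $g_jz\in\Diamond_aN$ iff $g_jz\in N$ iff $g_jz\in\Diamond_bN$. Hence $|h_a-h_b|\le1$, and $h_a=h_b$ wherever $\iota=0$. As $h_a(z_0)=h_b(z_0)=m$, both numbers are positive within $m-1$ steps of $z_0$.

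Let $h_b(z)>0$, say $g_jz\in\Diamond_bN$. Choose $z'\in R_b(z)$ with $g_jz'\notin\Diamond_aN$. Then $g_jz'\in E\setminus N$, so $\iota(z')=j$ and $h_a(z')=h_b(z)-1$. There is also a $z''\in R_b(z)$ with $\iota(z'')=0$, so that $h_a(z'')=h_b(z)$. If $q$ is made true exactly where $h_a$ is even, then $(q\to\Box_aq)\wedge\Diamond_bq\wedge\Diamond_b\neg q$ holds within $m-1$ steps of $z_0$. Since $m$ is arbitrary, \eqref{eq:comp} gives an $\Lg$-space throughout which this formula holds. That space covers~$\Om_a$.\qed
\end{proof}

\begin{theorem}[Two agents]\label{th:two}
Let $A=\{a,b\}$. If $\Lg$ has the \prp{CIP}, is valid in $\Cl_3$, and contains neither $\Box_ap\to\Box_bp$ nor $\Box_bp\to\Box_ap$, then $\Lg=\Sfive_2$.
\end{theorem}
\begin{proof}
Here $\Ig_a=\Om_b$ and $\Ig_b=\Om_a$. By symmetry and Theorem~\ref{th:three}, it suffices to show that $\Om_a$ is an $\Lg$-space. Amalgamating over $\Cl_1$, we find an $\Lg$-space $X$ with a cover $s$ onto $\Cl_3$ and a world $x$ such that neither of $R_a(x)$, $R_b(x)$ contains the other. The same then holds for every preimage of $x$ in a cover.

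\emph{Claim 1. If a $b$-cluster $K$ in a cover of $X$ contains an $a$-cluster but is not $a$-invariant, then $\Om_a$ is an $\Lg$-space.}
Choose a clopen $b$-invariant $U_0\supseteq K$ that misses a world of $\Diamond_aK$. Put $U=U_0\cap\Diamond_b\Diamond_a\neg U_0$ and $N=\Box_aU\cap s^{-1}(0)$. Then $K\subseteq U$, so $\Diamond_aN=\Box_aU\ne\varnothing$. Each $b$-cluster in $U$ meets $\Diamond_a\neg U_0$, so none lies in $\Box_aU$. Each $a$-cluster lying in $\Diamond_bN\subseteq U$ meets $N$. Thus Lemma~\ref{lem:par} applies.

\emph{Claim 2. Some cover of $X$ has a world $z$ such that $R_a(z)\not\subseteq R_b(z)$ and $R_a(z)$ contains no $b$-cluster.}
If $x$ is not such a world, then $\Om_b$ is an $\Lg$-space by Claim~1 with the agents exchanged. Pass to a cover with a clopen $b$-invariant set $P$ that splits all $a$-clusters, and let $y$ lie over $x$. Complementing $P$ if necessary, assume $y\notin P$. Choose a clopen $a$-invariant $V_0\ni y$ with $R_b(y)\not\subseteq V_0$, and put
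\[
V=V_0\cap\Diamond_a(\neg P\cap\Diamond_b\neg V_0),\qquad P'=P\cup\Box_bV.
\]
The set $P'$ is $b$-invariant and still splits all $a$-clusters: those outside $V$ are unaffected, and those in $V$ meet $\neg P\cap\Diamond_b\neg V_0$. Since $y\in V$, every $b$-cluster inside $R_a(y)$ lies in $P'$.

The sets $P'$ and $\neg P'$ define two covers onto $\Om_b$. Amalgamate them at two worlds of $R_a(y)$ on opposite sides of $P'$, obtaining $z$. A $b$-cluster inside $R_a(z)$ would be mapped into $P'$ by both $g_1$ and $g_2$, although $g_1^{-1}(P')$ and $g_2^{-1}(P')$ are disjoint. Moreover, $R_a(z)$ is split by a $b$-invariant set. This proves the claim.

Take such a $z$. If $R_b(z)$ contains an $a$-cluster, Claim~1 applies. Otherwise, let $N$ range over the clopen neighborhoods of $z$. The directed family of closed sets $\Box_b\Diamond_aN$ has intersection $\Box_bR_a(z)=\varnothing$, and likewise with the agents exchanged. By compactness, $\Box_b\Diamond_aN=\Box_a\Diamond_bN=\varnothing$ for some $N$ on which $s$ is constant. Lemma~\ref{lem:par} applies after renaming the colors.\qed
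\end{proof}

\section{Deductive Agent Interpolation}

The global property left unresolved in~\cite{BFK} holds for $\Sfive_n$, by a variant of the bisimulation products used in~\cite{Marx}.

\begin{proposition}\label{pr:pos}
$\Sfive_n$ has the \prp{ACIP} and the \prp{ADIP}.
\end{proposition}
\begin{proof}
For the \prp{ACIP}, see~\cite{BFK}. Let $\phi\vdash\psi$. Call a formula \emph{common} if its atoms and agents occur in both, and let $\Delta$ consist of the common consequences of $\phi$. We must show $\Delta\vdash\psi$.

Let $X$ and $Y$ be the canonical spaces of $\phi$ and of $\Delta$, and let $Z$ consist of the pairs $(x,y)\in X\times Y$ that agree on common formulas. Every $x$ occurs in a pair, since $X\subseteq Y$. So does every $y$, since otherwise $\phi\vdash\neg\delta$ for some common $\delta\in y$. By the usual compactness argument, $Z$ is a bisimulation for the common agents.

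Define $R_a$ on $Z$ by both coordinates if $a$ is common, by the second alone if $a$ occurs only in $\psi$, and by the first alone otherwise. Read the atoms of $\phi$ from the first coordinate and the others from the second. The projections are morphisms for the agents of $\phi$ and of $\psi$, respectively. So $\phi$ holds throughout $Z$, whence $\psi$ holds throughout $Z$ and throughout $Y$.\qed
\end{proof}

For the converse, we need continuous colorings in spaces, where the marriage theorem is of no use. We obtain them from the \prp{ADIP}. The first step is to remove foreign agents from the deduction theorem.

\begin{lemma}[Conservativity]\label{lem:cons}
Let $\Lg$ have the \prp{ADIP}. If $\gamma\vdash_\Lg\theta$ for $B$-formulas $\gamma$ and $\theta$, then $\Box_B^m\gamma\to\theta\in\Lg$ for some $m$. Consequently, $\Lg_B$ has the \prp{ADIP}.
\end{lemma}
\begin{proof}
Let $\bar p$ list the atoms of $\gamma$ and $\theta$, and let $d$ bound their modal depths. Take a fresh atom $u$ and fresh tuples $\bar q,\bar r$. Put $\nu=\Diamond_B^du\wedge\Diamond_B^d\neg u$ and
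\[
\alpha=(\neg u\to\gamma(\bar p))\wedge(\nu\to(\bar r\leftrightarrow\bar p)),\qquad
\beta=(u\to\gamma(\bar q))\wedge(\nu\to(\bar r\leftrightarrow\bar q)).
\]
Suppose that $\alpha$ and $\beta$ hold throughout a model on an $\Lg$-space. Let $\bar w$ equal $\bar q$ where $u$ is true and $\bar p$ elsewhere. Then $\bar w=\bar p$ within $d$ many $B$-steps of a $\neg u$-world, and $\bar w=\bar q$ within $d$ many $B$-steps of a $u$-world. So $\gamma(\bar w)$ holds throughout, and hence so do $\theta(\bar w)$ and $\neg u\to\theta(\bar p)$. Therefore $\beta\vdash_\Lg\Box_A^k\alpha\to(\neg u\to\theta(\bar p))$ for some $k$. The \prp{ADIP} gives a $B$-formula $\delta(u,\bar r)$ with
\[
\beta\vdash_\Lg\delta\qquad\text{and}\qquad\alpha,\delta\vdash_\Lg\neg u\to\theta(\bar p).
\]

Let $e$ be $d$ plus the modal depth of $\delta$. Suppose that $\Box_B^{2e}\gamma$ holds at a world $v$ of a model on an $\Lg$-space. Let $\rho(y)\le\infty$ be the number of $B$-steps from $y$ to the nearest world refuting $\gamma$, so that $\rho(v)>2e$. For clopen $U$, extend the valuation of $\bar p$ by $u:=U$, $\bar q:=\bar p$, and $r_i:=p_i\wedge\nu$. The value of $\delta$ at $y$ depends only on the part of $U$ within $e$ many $B$-steps of $y$. If $U$ contains this whole ball, the value is that of $\delta(\top,\bar\bot)$ in $\Cl_1$.

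For $U=\{\rho>0\}$ and for $U=\{0<\rho\le2e\}$, the formula $\beta$ holds throughout, and so does $\delta$. The first choice, evaluated at $v$, shows that $\delta(\top,\bar\bot)$ is true. Now take $U=\{\rho\le2e\}$. Then $\delta$ holds where $\rho\le e$, because the ball lies in $U$. It holds where $\rho>e$ by comparison with the second choice. Also $\alpha$ holds throughout and $v\notin U$. Hence $\theta$ holds at $v$.\qed
\end{proof}

\begin{lemma}[Transfer]\label{lem:tr}
Let $\Lg$ have the \prp{ADIP} and let $\Lg_B=\Sfive_{|B|}$. For every $\Lg$-space $X$ and every finite frame $F$ for the agents in $B$, there are an $\Lg$-space $Z$, a cover $g\colon Z\to X$, and a continuous map $c\colon Z\to F$ such that $(g,c)\colon Z\to X\times F$ is a morphism for the agents in $B$.
\end{lemma}
\begin{proof}
Identify each clopen $U\subseteq X$ with $U\times F$. For every clopen $U\subseteq X\times F$, take an atom $p_U$ denoting $U$. Let $\Gamma$ consist of the $B$-formulas in these atoms that hold throughout $X\times F$. Let $\Delta$ consist of all formulas in the atoms $p_U$, $U\subseteq X$, that hold throughout $X$.

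We claim that $\Gamma,\Delta\nvdash_\Lg\neg p_U$ for nonempty $U\subseteq X$. Otherwise we would have $\gamma\vdash_\Lg\Box_A^m\delta\to\neg p_U$ for some $\gamma\in\Gamma$, $\delta\in\Delta$, and $m$. An \prp{ADIP} interpolant $\theta$ is a $B$-formula in atoms denoting subsets of $X$. By Lemma~\ref{lem:cons} and $\Lg_B=\Sfive_{|B|}$, it holds throughout $X\times F$, and hence throughout $X$. But then so does $\neg p_U$, which is absurd.

Let $Z$ be the canonical space of $\Gamma\cup\Delta$. The map $U\mapsto\{z\mid p_U\in z\}$ is a Boolean homomorphism preserving $\Diamond_a$ for $a\in B$. On the clopen subsets of $X$, it is injective and preserves all $\Diamond_a$. Its dual is the required $(g,c)$.\qed
\end{proof}

We call this passage to a cover \emph{adding $F$ for $B$}. If $a\in B$ and $R_a$ is total on $F$, then an $a$-cluster that meets a previously given clopen set $U$ takes all values of $c$ within $U$. This remains true in later covers. To combine colorings added for different agents, we must decide which agent colors which worlds.

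\begin{lemma}[Orientation]\label{lem:or}
Let $A=\{a,b\}$ and suppose that some $\Lg$-space $X$ has no singleton clusters. Then some $\Lg$-space has a clopen set $Q$ such that $Q$ meets all $a$-clusters and $\neg Q$ meets all $b$-clusters.
\end{lemma}
\begin{proof}
View $X$ as a bipartite multigraph with the clusters as vertices and the worlds as edges. Read a clopen set as the set of edges directed from their $a$-end to their $b$-end. By~\eqref{eq:comp}, applied to $\Diamond_aq\wedge\Diamond_b\neg q$, it suffices to find for each $r$ a clopen orientation with no sink within distance $r$ of some vertex.

Let $N$ be clopen and let $U$ be clopen and $a$-invariant. Let $\rho$ be the distance from the set of $a$-clusters in $U$, measured in the graph without the edges in $N$. Given $m$, direct each edge outside $N$ that has an end with $\rho<m$ towards its end with smaller $\rho$. Direct all other edges from $a$ to $b$. This orientation is clopen, being defined from $U$ and $N$ by finitely many operations. No vertex with $0<\rho\le m$ is a sink, and neither is any $a$-cluster meeting $N$.

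Suppose first that the finite distances in the graph are unbounded. Take an $a$-cluster $K$ and a vertex $v$ at a finite distance greater than $r$ from it. The union of the $a$-clusters within distance $r$ of $v$ is closed, so we can choose $U\supseteq K$ disjoint from it. Then $N=\varnothing$ and a large $m$ work.

Now suppose that all finite distances are less than $\ell$. Let $P$ be the compact space of sequences $x_1R_ax_2R_bx_3\cdots x_\ell$. Its coordinate projections are open, since the image of a clopen box is obtained by intersections and diamonds. The sequences with $x_i\ne x_{i+1}$ for all $i$ form a nonempty open subset of $P$. Each is a walk of length $\ell$ without backtracking. It has an edge on a cycle, possibly of length two, since otherwise it would be a shortest path.

The edges on cycles are covered by the countably many closed sets
\[
D_{M,k}=\{x\in M\mid\text{a walk of length $\le k$ outside $M$ joins the ends of $x$}\},
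\]
where $M$ is clopen. By the Baire category theorem in $P$ and the openness of the projections, some $D_{M,k}$ contains a nonempty clopen set $N$. Put $U=\Diamond_aN$. Both ends of each edge in $N$ have $\rho\le k$. So every vertex within distance $r$ of an $a$-cluster in $U$ has $\rho\le k+r$. The vertices with $\rho=0$ meet $N$. Hence $m=k+r$ works.\qed
\end{proof}

\begin{theorem}[Characterization of $\Sfive_n$]\label{th:char}
A logic without binary agents has both the \prp{ACIP} and the \prp{ADIP} iff it is $\Sfive_n$.
\end{theorem}
\begin{proof}
One direction is Proposition~\ref{pr:pos}. The other is by induction on $n$, with \eqref{eq:one} as the case $n=1$. Fragments inherit the \prp{ACIP}, and by Lemma~\ref{lem:cons} also the \prp{ADIP}. So Lemma~\ref{lem:tr} is available for every nonempty $B\subsetneq A$.

Let $A=\{a,b\}$. Adding $\Cl_2$ for $\{a\}$ and for $\{b\}$ removes all singleton clusters. Take a space and a set $Q$ from Lemma~\ref{lem:or}, and add $\Cl_3$ for $\{a\}$ and for $\{b\}$. Using the first coloring on $Q$ and the second on $\neg Q$ gives a cover onto $\Cl_3$. If $\Box_ap\to\Box_bp\in\Lg$, then its interpolant has no modalities and is equivalent to $p$ or $\top$, which makes $b$ binary. The converse implication is excluded likewise. So Theorem~\ref{th:two} applies.

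Let $n\ge3$. By Lemma~\ref{lem:maj}, it suffices to construct $(k,d)$-traps. Take $m>|\Tr_{k,d}|$ and any $\Lg$-space. For each ordered pair $a\ne b$, add for $\{a,b\}$ the $m$-element frame with total $R_a$ and with the identity as $R_b$. This gives continuous maps $c_{ab}$ that are constant on $b$-clusters, and every $a$-cluster realizes all combinations of values of $(c_{ab})_{b\ne a}$. In particular, fewer than $m$ clusters of each other agent cannot exhaust an $a$-cluster. As in Theorem~\ref{th:inf}, choose worlds $x_t$ with $x_tR_ax_{t'}$ iff $tR_at'$.

Choose clopen neighborhoods $N_t$ of the $x_t$ on which all $c_{ab}$ are constant, and so small that $\Diamond_aN_t\cap N_{t'}=\varnothing$ unless $tR_at'$. We shrink them twice. Working from the leaves to the root, intersect $N_t$ with $\Diamond_aN_{t'}$ for each child $t'$ of $t$, where $a$ is the agent joining them. Then, working from the root to the leaves, intersect $N_{t'}$ with $\Diamond_aN_t$. Afterwards $x_t\in N_t$ still holds, and $\Diamond_aN_t=\Diamond_aN_{t'}$ for all such pairs. This gives (a) of Definition~\ref{def:trap}. Condition (b) holds because $c_{ab}$ is constant on $\Diamond_bN_t$ and $m>|\Tr_{k,d}|$.

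By (b), the clusters mentioned in (c) meet $\neg E$. Fix $a\ne b$. Adding $\Cl_2$ for $\{a,b\}$ partitions $\neg E$ into clopen sets $W_a,W_b$, both met by each $a$- or $b$-cluster that meets $\neg E$. Add $\Cl_{k+1}$ for $A\setminus\{a\}$ and use this coloring on $W_a$. Do the same for $b$ and $W_b$. A cluster of any agent that meets $\neg E$ meets $W_e$ for some $e\in\{a,b\}$ other than that agent, so it receives all colors. This gives (c).\qed
\end{proof}

\section{Binary Agents}

An \emph{involution group} is a group $G$ with generators $(s_a)_{a\in A}$ such that $s_a^2=1$. The generators may be trivial or coincide. Let $\Lg(G)$ be the logic of the Kripke frame on $G$ with $R_a(g)=\{g,gs_a\}$. Let $G_B$ be the subgroup generated by $\{s_a\mid a\in B\}$. We say that $G$ has the \emph{intersection property} if
\[
G_B\cap G_C=G_{B\cap C}\qquad\text{for all }B,C\subseteq A.
\]
With nontrivial generators, such groups are known as \emph{C-groups}. They include all Coxeter groups and the automorphism groups of abstract regular polytopes~\cite{MS}.

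If all clusters of a frame have at most two worlds, let $a$ act on the right by exchanging the worlds of each two-element $a$-cluster. The formula $\nx_a\phi:=\Box_a\phi\vee(\neg\phi\wedge\Diamond_a\phi)$ holds at $x$ iff $\phi$ holds at $xa$. By composition we get $\nx_w$ for each word $w$ over $A$. The formula $p\leftrightarrow\nx_wp$ is valid iff $w$ acts trivially. Thus $\Lg(G)$ determines $G$, and $G$ acts on every $\Lg(G)$-space. For each world $x$ of such a space, $g\mapsto xg$ is a morphism. Pulling back valuations along it shows that both local and global consequence in $\Lg(G)$ are determined by the models on $G$.

\begin{theorem}[Groups]\label{th:groups}
A logic in which all agents are binary has the \prp{CIP} iff it is $\Lg(G)$ for an involution group $G$. For $\Lg(G)$, the \prp{ACIP} and the \prp{ADIP} are each equivalent to the intersection property of $G$.
\end{theorem}
\begin{proof}
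Let $\Lg$ have the \prp{CIP}. Let $G$ be the group of words modulo those acting trivially on all $\Lg$-spaces. Pulling back valuations gives $\Lg(G)\subseteq\Lg$. Each $g\ne1$ moves a world in some $\Lg$-space, and hence moves all preimages of that world in covers. By amalgamation over $\Cl_1$, any finitely many such $g$ move one common world $x$. So $g\mapsto xg$ can be made injective on any given finite subset of $G$, and any valuation on that subset is the pullback of a clopen one. Hence $\Lg\subseteq\Lg(G)$.

Now let $G$ be any involution group. Let $B$ and $C$ be the sets of agents in $\phi$ and $\psi$, and put $D=B\cap C$. Suppose that $\phi\to\psi$ has no Craig interpolant in $\Lg(G)$. By compactness, there are valuations $V_1,V_2$ on $G$ that make $\phi$ and $\neg\psi$, respectively, true at $1$ and agree there on all formulas in the common atoms. The formulas $\nx_wp$ show that they agree on the common atoms everywhere, so they combine to refute $\phi\to\psi$. This proves the \prp{CIP}.

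For the \prp{ACIP}, the same argument gives agreement on $G_D$. The truth of $\phi$ and of $\psi$ at $1$ depends only on $G_B$ and on $G_C$, respectively. So the valuations can again be combined if $G_B\cap G_C=G_D$.

For the \prp{ADIP}, assume the intersection property and $\phi\vdash\psi$, and define $\Delta$ as in Proposition~\ref{pr:pos}. Suppose that $V$ makes $\Delta$ true throughout $G$ and $\psi$ false at $1$. From each left coset of $G_B$ choose a representative $h$, lying in $G_C$ whenever possible. By the definition of $\Delta$, some valuation $V_h$ makes $\phi$ true throughout $G$ and agrees with $V$ at $h$ on common formulas. It therefore agrees with $V$ on the common atoms over $hG_D$. Redefine $V$ on the atoms of $\phi$ by using $V_h$ on $hG_B$. Now $\phi$ holds throughout. Since $hG_B\cap G_C$ is either empty or $hG_D$, the formula $\psi$ is still false at $1$. This contradiction shows $\Delta\vdash\psi$.

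Conversely, let $g\in G_B\cap G_C$ be represented by a word $v$ over $B$ and a word $w$ over $C$. Let $V$ make $p$ and $q$ true exactly on $G_D$. On each left coset of $G_D$, it agrees with a valuation that makes both atoms true everywhere or both false everywhere. An \prp{ACIP} interpolant of $\nx_vp\to\nx_wp$ is therefore true at $1$ under $V$. Likewise, an \prp{ADIP} interpolant of $q\leftrightarrow\nx_vp\vdash q\leftrightarrow\nx_wp$ is true throughout. In either case $p$ holds at $g$, so $g\in G_D$.\qed
\end{proof}

\begin{example}[Muddy children]
The frame of the muddy children puzzle~\cite{FHMV} is the frame of $G=\Zz_2^n$. Its logic thus has both the \prp{ACIP} and the \prp{ADIP}, although its knowledge operators commute. With three possible states per child, the frame is $\Zz_3^n$, which covers $\Cl_3$ by summing the coordinates. Its logic is not valid in $\Cl_4$, so by Lemma~\ref{lem:cl} it lacks even the \prp{DIP}.
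\end{example}

\section{Classification}

A map $\sigma\colon A\to A$ acts on formulas by renaming agents. A logic is \emph{symmetric} if it is closed under all permutations of $A$, and \emph{schematic} if it is closed under all such maps.

The logic $\Lg(G)$ is closed under $\sigma$ iff $s_a\mapsto s_{\sigma(a)}$ extends to an endomorphism of $G$. Necessity follows from the formulas $p\leftrightarrow\nx_wp$. For sufficiency, the endomorphism lets $G$ act on the frame $(G,(R_{\sigma(a)})_a)$, which therefore validates $\Lg(G)$. We call $G$ symmetric or schematic accordingly.

\begin{theorem}[Agent interpolation]\label{th:sym}
A symmetric logic has both the \prp{ACIP} and the \prp{ADIP} iff it is $\Sfive_n$ or it is $\Lg(G)$ for a symmetric involution group $G$ with the intersection property.
\end{theorem}
\begin{proof}
In a symmetric logic, either all agents are binary or none is. Apply Theorems~\ref{th:char} and~\ref{th:groups}.\qed
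\end{proof}

Let $\Sfive_n^=$ be the extension of $\Sfive_n$ by all axioms $\Box_ap\leftrightarrow\Box_bp$. It is a notational variant of $\Sfive$ and so has the \prp{CIP}.

\begin{theorem}[Craig interpolation]\label{th:schem}
A schematic logic has the \prp{CIP} iff it is $\Sfive_n$, $\Sfive_n^=$, or $\Lg(G)$ for a schematic involution group $G$.
\end{theorem}
\begin{proof}
All listed logics have the \prp{CIP}. Let $\Lg$ be schematic with the \prp{CIP}. If one agent is binary, then all are, and Theorem~\ref{th:groups} applies. So assume that none is. Each fragment $\Lg_B$ has the \prp{CIP}, since a retraction of $A$ onto $B$ can be applied to the interpolant. Fix $a\ne b$. By~\eqref{eq:one}, $\Lg_{\{a\}}=\Sfive$. Renaming all agents to $a$ shows that $\Lg$ is valid in $\Cl_3$.

If $\Lg$ contains $\Box_ap\to\Box_bp$ or its converse, it contains these formulas for all pairs of agents, and $\Lg=\Sfive_n^=$. Otherwise $\Lg_{\{a,b\}}=\Sfive_2$ by Theorem~\ref{th:two}. Renaming agents to $a$ and $b$ then shows that $\Lg$ is valid in every frame with at most two distinct relations. By Theorem~\ref{th:three}, $\Lg=\Sfive_n$.\qed
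\end{proof}

\begin{corollary}
There are $\aleph_0$ schematic logics with the \prp{CIP} if $n=2$, and $2^{\aleph_0}$ if $n\ge3$. All of them have the \prp{ACIP} and the \prp{ADIP}, except for $\Sfive_n^=$ and the logic of $\Cl_2$.
\end{corollary}
\begin{proof}
For $n=2$, the involution groups are the countably many quotients of the infinite dihedral group, and all dihedral groups are schematic.

For $n\ge3$, let $W$ be the free product of $n$ copies of $\Zz_2$. The words of even length form a normal subgroup $F$, which is free of rank $n-1\ge2$. Adian~\cite{Adian} constructed an infinite set of group identities in two variables, none of which follows from the others. Its subsets define $2^{\aleph_0}$ distinct verbal subgroups of $F$. Conjugations in $W$ and renamings of generators restrict to endomorphisms of $F$, so they preserve these subgroups. The corresponding quotients of $W$ are therefore schematic, and they have distinct logics.

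Finally, let $G$ be schematic and $1\ne g\in G_B\cap G_C$. For $b\in B$, the endomorphism that fixes the generators of $G_B$ and sends all others to $s_b$ fixes $g$. If $b$ can be chosen in $B\cap C$, this gives $g\in G_{B\cap C}$. Otherwise it gives $g=s_b$, and similarly $g=s_c$ for some $c\in C$. Then all generators coincide, and $\Lg(G)$ is the logic of $\Cl_2$. In that logic and in $\Sfive_n^=$, the theorem $\Box_ap\to\Box_bp$ has no \prp{ACIP} interpolant. In all other cases, Theorem~\ref{th:sym} applies.\qed
\end{proof}

\section{Conclusion and Future Work}

We have classified the symmetric extensions of $\Sfive_n$ that have agent interpolation for both consequence relations, and the schematic ones that have Craig interpolation. Apart from identifying all agents, the only interaction that survives in these classes is given by group relations among binary agents.

Two questions remain open. For an arbitrary logic with the \prp{ACIP} and the \prp{ADIP}, Theorems~\ref{th:char} and~\ref{th:groups} describe the fragment of the nonbinary agents and that of the binary ones, but not how the two may interact. We also do not know whether one of the two properties suffices in Theorem~\ref{th:char}. Our proof uses the deductive property to construct colorings, and the local one to place all copies in a trap at once.

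\end{document}
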